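# How Much Does Replay Help a Rollout Scheduler? Minimax Regret for Every Buffer Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual rollout bandit selects $K$ rollouts per step from a FIFO buffer holding the last $L$ batches, and is rewarded by the change in measured performance. A longer buffer is known to raise the performance of the best scheduler. We ask whether it makes the best selections harder or easier to learn. For $d$-dimensional linear utilities, i.i.d. batches and evaluation noise $\sigma\ge1$, we show that the minimax regret over $T$ steps is, up to logarithmic factors,

$$\min\Big\{T,\ \ d^{4/3}\sigma^{2/3},\ \ d\sigma\sqrt{K/L}+d(\sigma^2K)^{1/3}\Big\}.$$

A longer buffer can therefore reduce the regret polynomially, although it strengthens the comparator. Generating more fresh rollouts cannot. The benefit ends at $L\approx(\sigma^2K)^{1/3}$ and is absent when $K\ge d$. A polynomial-time scheduler attains the rate from one scalar observation per step.

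## 1 Introduction

Lu et al. (2026) treat rollout selection in Reinforcement Learning with Verifiable Rewards (RLVR) as a contextual bandit. Their scheduler scores the rollouts in a replay buffer, trains the policy on the top $K$, and learns from the difference between two consecutive performance measurements. They prove that the best attainable performance is nondecreasing in the buffer size. For $K=1$, they also prove a regret bound of order $\sqrt T$ times a kernel-dependent factor.

These results leave two issues open. First, a higher ceiling is useful only if the scheduler can approach it. A longer buffer gives the comparator more choices without supplying any additional measurements, so it could plausibly increase the regret. Second, their extension to $K>1$ treats each selected rollout as returning unbiased feedback, whereas only one number is measured per step.

We resolve both issues in a stationary linear model, through two observations.

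*(i) Selections leave a lasting trace.* Every later measurement contains the gain of an earlier selection. The scheduler can thus measure the total effect of a long experiment precisely, but it must still attribute that total to the rollouts involved.

*(ii) Replay makes attribution cheaper.* A fixed ranking uses only about $K(1+k/L)$ distinct rollouts in $k$ steps. Without replay, it uses $Kk$.

Our contributions are the following.

- **Minimax characterization.** We determine the regret up to logarithmic factors, jointly in $T$, $d$, $K$, $L$, $\sigma$ and the number of fresh rollouts.
- **An efficient scheduler.** The upper bound needs no per-rollout feedback, no knowledge of the rollout distribution, and no margin or diversity condition.
- **Separation from standard feedback.** If the reward noise is independent across steps, the regret is $\widetilde\Omega(\sqrt T)$ for every buffer length.

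## 2 Related Work

### 2.1 Learning from Performance Gains

Graves et al. (2017) use learning progress as a bandit reward for curricula. Matiisen et al. (2017) estimate progress by fitting slopes to learning curves. The fact behind observation (i), that a linear trend can be estimated from $k$ measurements at rate $k^{-3/2}$, is classical. Our subject is the effect of the buffer when the candidates keep changing and many of them share one measurement.

The closest bandit model we know is the dynamical linear bandit of Mussi et al. (2023), in which actions accumulate in a hidden state. Their regret bound $\widetilde O(d\sqrt T/(1-\bar\rho)^{3/2})$ requires a bound $\bar\rho<1$ on the spectral radius. Our dynamics have spectral radius one, and our objective is the final state. Abélès et al. (2025) study linear bandits with dependent noise. Lumbreras and Tomamichel (2024) obtain polylogarithmic regret when the noise vanishes near the optimal action.

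### 2.2 Linear Contextual Bandits

With independent unit noise, a unit-norm parameter and $N\le2^{d/2}$ actions per step, the minimax regret is $\widetilde\Theta(\sqrt{dT\log N})$ for large $T$ (Li et al., 2019). For arbitrary action sets it is $\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011).

We borrow the following tools:

- layers that separate a design from its own noise (Auer, 2002; Chu et al., 2011);
- determinant doubling (Abbasi-Yadkori et al., 2011);
- Gaussian perturbations (Agrawal and Goyal, 2013), held fixed over an episode (Osband et al., 2016);
- constant-factor comparison of true and estimated gaps (Agarwal et al., 2014);
- decomposition of a selection into swaps (Kveton et al., 2014);
- random sampling of the occasions on which to learn (Helmbold and Panizza, 1997).

Our Bayesian lower bound is in the spirit of Arias-Castro et al. (2013).

## 3 Problem Formulation

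### 3.1 Preliminary

In round $t$, a batch $\mathcal R_t$ of $B$ rollouts arrives. Rollout $i$ has an observed representation $x_i\in\mathbb R^d$. The *pool* is $\mathcal C_t=\mathcal R_{t-L+1}\cup\dots\cup\mathcal R_t$ and has size $M=LB$. The buffer is full at $t=1$.

For a set $A$ of $K$ rollouts, write $x(A)=\frac1K\sum_{i\in A}x_i$. Given a pool and $v\in\mathbb R^d$, let $\operatorname{Top}(v)$ be the $K$ rollouts with the largest scores $\langle v,x_i\rangle$. Ties are broken by independent uniform tags attached on arrival. Define the gap

$$\Delta_v(A)=\langle v,\ x(\operatorname{Top}(v))-x(A)\rangle .$$

### 3.2 Linear Rollout Bandit

**Definition 3.1 (Scheduling from performance gains).** In round $t$, the scheduler selects a $K$-subset $A_t\subseteq\mathcal C_t$. Performance and its measurement are

$$J_t=J_{t-1}+\langle\phi,x(A_t)\rangle,\qquad V_t=J_t+\xi_t .$$

Here $J_0=0$, the vector $\phi$ is unknown, and the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the batches. The scheduler observes $V_t$, and its reward is $V_t-V_{t-1}$. Its regret is $R_T=\sum_{t\le T}\Delta_\phi(A_t)$.

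Thus $R_T$ is the shortfall in final performance relative to the best use of the same buffer.

This is an idealization of the setting of Lu et al. Utilities are additive, as in their first-order argument, and we take them to be linear and stationary. We omit their entropy penalty and their time-varying features.

## 4 Methodology

We present the Layered Persistent Scheduler (LPS). Its time scale is

$$b=\min\Big\{(\sigma^2d)^{1/3},\ \max\big\{\sigma\sqrt{K/L},\ (\sigma^2K)^{1/3}\big\}\Big\}.$$

This is the largest number satisfying

$$b^3\le\sigma^2d,\qquad b^2\min(b,L)\le\sigma^2K,\tag{1}$$

so at least one of these is an equality. Put $\ell=\log(2dMT)$. For sufficiently large absolute constants $C_1$ and then $C_2$, set

$$a=\lceil b\rceil,\quad h=\max\{1,\lfloor\min(L/8,b)\rfloor\},\quad \beta=C_1\sqrt\ell,\quad\gamma=C_2\ell^{5/2}b,$$

$$\Gamma=44\gamma,\qquad P=\lceil\log_2 2T\rceil,\qquad q_p=2^{p-P}/12 .$$

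### 4.1 Overall Framework of LPS

**Cascade.** A cascade consists of layers $1,\dots,P$. A round travels through them carrying a pool, a score vector $v$ and an error bound $\rho$. It starts with $(v,\rho)=(0,1)$. A layer can play the round itself or pass it on with a new pair $(v',\rho')$. A round passed on by layer $P$ is played with $\operatorname{Top}(v')$.

**Refinement.** Each layer keeps a matrix $\Lambda$, initially $I/d$, and an estimate $\hat\phi$, initially $0$. Write $\|z\|_*=(z^\top\Lambda^{-1}z)^{1/2}$. The layer computes the *width*

$$\omega=\frac1K\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}\Big(\beta\|x_i-x_j\|_*-\langle v,x_j-x_i\rangle\Big).\tag{2}$$

The maximum is over matchings in the pool, possibly empty, that pair rollouts $i\notin\operatorname{Top}(v)$ with rollouts $j\in\operatorname{Top}(v)$. It then sets

$$\rho'=\min\{1,\ \rho/8+\omega\},\qquad v'=\begin{cases}\hat\phi&\text{if }\rho'<1,\\0&\text{otherwise.}\end{cases}\tag{3}$$

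**Pieces.** A layer groups consecutive rounds into *pieces*. A piece ends when its sum of $\rho'$ reaches $\Gamma$, in which case it is *full*. It also ends if the next round does not reach the layer or the horizon is over. At its start, each piece of layer $p$ is independently declared an *experiment* with probability $q_p$. The layer plays the rounds of experiments and passes on those of other pieces.

### 4.2 Detailed Configuration

**Experiments.** Number the rounds of an experiment $1,2,\dots$, and let $A_t^0=\operatorname{Top}(v_t)$ for the incoming vector $v_t$. With probability $1/2$, the experiment is a *control* and plays $A_t^0$ throughout.

Otherwise it draws a single $W\sim\mathcal N(0,\beta^2\Lambda^{-1})$ and tracks

$$u_t=\sum_{s\le t}\big(x(A_s)-x(A_s^0)\big),\qquad G_t=\langle W,u_t\rangle .$$

If $t>a$ and $G_{t-1}<\gamma$, round $t$ is *perturbed* and $A_t=\operatorname{Top}(v_t+W)$. In all other rounds, $A_t=A_t^0$.

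**Layer update.** When an experiment ends, let $X_t=\sum_{s\le t}x(A_s)$, and let $\tilde X_t$ be $X_t$ minus its average over the experiment. The layer sets

$$\Lambda_{\rm new}=\Lambda+\sigma^{-2}\sum_t\tilde X_t\tilde X_t^\top,\qquad \hat\phi_{\rm new}=\Lambda_{\rm new}^{-1}\Big(\Lambda\hat\phi+\sigma^{-2}\sum_t\tilde X_tV_t\Big).\tag{4}$$

Since $\sum_t\tilde X_t=0$, the update uses only reward observations from within the experiment.

**Cool-down.** Just after an update, a layer's state is correlated with the rollouts in the buffer. To handle this, LPS runs two cascades.

- Every round enters the *main* cascade with pool $\mathcal C_t$. If a main layer has an experiment whose last round is $t_1$, it *diverts* every round in $(t_1,t_1+L]$ that reaches it. These rounds belong to none of its pieces.
- Diverted rounds enter the *auxiliary* cascade, which never diverts. This cascade uses the *core pool* $\mathcal C_t'=\bigcap_{s\in I}\mathcal C_s$, where $I$ is the cell $(jh,(j+1)h]$ containing $t$.

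The core pool contains $L-h+1\ge L/2$ batches and is known at the start of its cell. Each round requires only $O(P)$ sorts, bipartite matchings and matrix operations.

### 4.3 Application to the Two Scheduling Problems

The global scheduling problem of Lu et al. is the case $K=B$, $L\ge2$. Their intra-group problem, in the pooled form that they implement, is the case $L=1$, $K=\lfloor0.3B\rfloor$. Both have $M\ge2K$.

## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants. Proofs appear in Appendix A.

**Assumption 5.1.** The batches are i.i.d. with an unknown law, and rollouts within a batch may be arbitrarily dependent. Moreover, $\|x_i\|_2\le1$, $\|\phi\|_2\le\sqrt d$ and $|\langle\phi,x_i\rangle|\le1$.

**Assumption 5.2.** $M\ge2K$ and $\sigma\ge1$.

The condition $\sigma\ge1$ says that the evaluation noise is at least the largest one-step gain. Let $\mathfrak R$ be the minimax value of $\mathbb E R_T$ under these assumptions.

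**Theorem 5.3 (Minimax regret).** For all $T,d,K,B,L$ and $\sigma$ as above,

$$c\,\ell^{-7/2}\min\{T,db\}\ \le\ \mathfrak R\ \le\ C\,\ell^{9/2}\min\{T,db\}.$$

LPS attains the upper bound.

For $K\le d$ and $T\ge db$, there are three regimes.

| Buffer length | Minimax regret, up to logarithms |
|---|---|
| $L\le K(\sigma/d)^{2/3}$ | $d^{4/3}\sigma^{2/3}$ |
| $K(\sigma/d)^{2/3}\le L\le(\sigma^2K)^{1/3}$ | $d\sigma\sqrt{K/L}$ |
| $L\ge(\sigma^2K)^{1/3}$ | $d(\sigma^2K)^{1/3}$ |

For $K\ge d$, the first rate holds for every $L$.

The number $B$ of fresh rollouts enters only through logarithms, so two pools of equal size can differ polynomially in difficulty. For example, take $K=1$, $\sigma=d$ and $M=2d^{2/3}$. The regret is $\widetilde\Theta(d^2)$ if the whole pool is renewed each round. It is $\widetilde\Theta(d^{5/3})$ if only two rollouts are renewed.

The next theorem shows that the form of the reward is essential.

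**Theorem 5.4 (Independent reward noise).** Suppose the scheduler instead observes $\langle\phi,x(A_t)\rangle+\xi_t$. For $T\ge d$ and every $L$, the minimax regret is at least

$$c\,\ell^{-7/2}\min\big\{T,\ \sigma\sqrt{dT\min(K,d)}\big\}.$$

This has the same order as the standard upper bounds of Section 2.2 for $N\le M^K$ actions, which make no use of replay.

**Bounded accuracy.** Suppose each step changes accuracy by at most $1/T$, and evaluations have a fixed standard deviation $s$. Then $\sigma=sT$, and the loss in final accuracy is $R_T/T$. For $K\le d$ and large $T$, Theorem 5.3 gives a loss of $\widetilde\Theta((s^2d^4/T)^{1/3})$ without replay and $\widetilde\Theta((s^2d^3K/T)^{1/3})$ with a long buffer.

## 6 Conclusion

We determined how the buffer length affects the regret of a rollout scheduler that learns from performance gains. Replay concentrates an experiment on fewer rollouts, which makes its outcome easier to attribute. This lowers the regret by a factor of up to $(d/K)^{1/3}$.

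The results concern stationary linear utilities, and we have not tested LPS on language models. In practice, stored rollouts become stale, and that cost must be weighed against the benefit identified here.

## Appendix A. Proof of Theorems

### A.1 Definitions

**Independence between layers.** Order the $2P$ layers with the main cascade first. The layer that plays a round is determined before that round's noise is drawn. We may therefore give each layer its own independent noise sequence, as well as its own *coins*, meaning its internal randomness.

The *input* of a layer consists of the rounds that reach it, with their pools and pairs $(v,\rho)$. Update (4) cancels the performance level at the start of an experiment. By induction over layers, the input is therefore a function of the batches (including tags) and of the coins and noises of earlier layers.

A layer's pieces, actions and matrices depend only on its input and its coins, because its own $\hat\phi$ is used only in the outgoing vector $v'$. Given the input and the layer's past, the extent of the next piece is determined before any of its coins are tossed.

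**Terminology.** A *run* of a set of rounds is a maximal interval contained in it. With $A^*=\operatorname{Top}(\phi)$, a pair $(v,\rho)$ is *valid* on a pool if every $K$-subset $A$ satisfies

$$|\langle v-\phi,\ x(A)-x(A^*)\rangle|\le\rho+\tfrac12\Delta_\phi(A).$$

The pair $(0,1)$ is always valid, since $\Delta_\phi\le2$.

A piece is *informative* if $\sum_t\min(1,\omega_t)\ge\Gamma/2$.

Within a piece of layer $p$, each $v_t$ is either $0$ or one fixed estimate $\hat\phi_{p-1}$ of the preceding layer, with $\hat\phi_0=0$. The piece is *sticky* if the following holds with probability at least $0.99$ over $W\sim\mathcal N(0,\beta^2\Lambda^{-1})$ alone:

> **(S)** For both $y\in\{W,\hat\phi_{p-1}+W\}$ and every interval of $k$ rounds in the piece, the sets $\operatorname{Top}(y)$ contain at most $C_0\ell K(1+k/h)$ distinct rollouts in total.

Here $C_0$ is a large absolute constant.

### A.2 Lemma on Valid Pairs

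**Lemma A.1.** A valid pair satisfies, for every $A$,

$$\Delta_\phi(A)\le2\Delta_v(A)+2\rho,\qquad \Delta_v(A)\le\tfrac32\Delta_\phi(A)+2\rho .\tag{5}$$

With probability at least $1-1/T$, all pairs produced by LPS are valid.

*Proof.* Validity says that

$$\tfrac12\Delta_\phi(A)-\rho\le\langle v,x(A^*)-x(A)\rangle\le\tfrac32\Delta_\phi(A)+\rho .$$

The middle term equals $\Delta_v(A)-\Delta_v(A^*)$. Taking $A=\operatorname{Top}(v)$ gives $0\le\Delta_v(A^*)\le\rho$, and (5) follows.

Condition on a layer's input and coins. Its design is then fixed, and at any time

$$\hat\phi-\phi=\Lambda^{-1}\Big(\sigma^{-2}\sum\tilde X_t\xi_t-\phi/d\Big),$$

where the sum covers its completed experiments. In a fixed direction $z$, the noise term is a centered Gaussian with variance at most $\|z\|_*^2$. The bias is at most $\|z\|_*\|\phi/d\|_*\le\|z\|_*$, since $\Lambda\succeq I/d$. A union bound over layers, rounds and pairs of rollouts in the pool shows that, with probability at least $1-1/T$,

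$$|\langle\hat\phi-\phi,x_i-x_j\rangle|\le\tfrac{\beta}{32}\|x_i-x_j\|_*$$

holds in every case.

On this event, suppose the incoming pair is valid, and put $A^0=\operatorname{Top}(v)$. Match $A\setminus A^0$ with $A^0\setminus A$. By (2),

$$|\langle\hat\phi-\phi,x(A)-x(A^0)\rangle|\le\tfrac1{32}\big(\omega+\Delta_v(A)\big).$$

Applying this to $A$ and $A^*$ and using (5), we obtain

$$|\langle\hat\phi-\phi,x(A)-x(A^*)\rangle|\le\tfrac1{32}\big(2\omega+4\rho+\tfrac32\Delta_\phi(A)\big).$$

Hence the outgoing pair (3) is valid. Induction over layers finishes the proof. ∎

### A.3 Lemmas on the FIFO Buffer

**Lemma A.2.** Each layer has at most one non-sticky piece in expectation.

*Proof.* In the auxiliary cascade, the pool is constant on cells, and $k$ consecutive rounds meet at most $k/h+2$ cells. Every piece there is sticky.

For the main cascade, first fix a vector $y$ and a chunk of $L$ consecutive batches. Let $Y_j\le K$ count the rollouts of batch $j$ that rank in the top $K$ of the first $j$ batches. Then $\sum_jY_j$ counts all rollouts that rank in the top $K$ of some prefix of the chunk.

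Condition on the later batches and on the unordered collection of the first $j$. This determines $Y_{j+1},\dots,Y_L$, and by exchangeability $Y_j$ has conditional mean at most $K/j$. Using $e^z\le1+2z$ on $[0,1]$, successively for $j=1,\dots,L$, gives

$$\mathbb E\exp\Big(\sum_jY_j/K\Big)\le\prod_{j\le L}(1+2/j)\le3L^2 .$$

The same bound holds for suffixes.

Fix $t$, and split the batches after $t-L$ into chunks. Every pool from round $t$ on is a suffix of one chunk together with a prefix of the next. Each of its top $K$ rollouts is in the top $K$ of that suffix or prefix. Also, $k$ consecutive pools meet at most $k/L+3$ chunks, and $h\le L$. By Markov's inequality and a union bound over chunks, the bound in (S) holds for $y$ on all intervals in $[t,T]$, except with probability $1/(200T)$.

Now take $\hat\phi_{p-1}$ and $\Lambda$ as they stand after round $t-L$, or their initial values if $t\le L$. They are independent of the later batches. Let $\pi_t$ be the probability over $W$ that (S), with these values, fails on some interval in $[t,T]$. Then $\mathbb E\pi_t\le1/(100T)$, so $\Pr(\pi_t>0.01)\le1/T$.

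Suppose a piece of layer $p$ starts at $t$. By the cool-down rule, no experiment of layers $1,\dots,p$ has a round in $[t-L,t-1]$. The piece therefore uses exactly the values above, and it is sticky unless $\pi_t>0.01$. Summing over $t$ proves the claim. ∎

Let $\Phi(S)$ denote the mean of the $K$ largest utilities $\langle\phi,x_i\rangle$ in a set $S$ of at least $K$ rollouts.

**Lemma A.3.** Over any $L$ consecutive rounds, $\sum_t\big(\Phi(\mathcal C_t)-\Phi(\mathcal C_t')\big)\le16h$.

*Proof.* If $h=1$, the two pools coincide. Otherwise $L\ge8h$. The identity

$$\Phi(S)=-1+\frac1K\int_{-1}^1\min\big\{K,\ \#\{i\in S:\langle\phi,x_i\rangle>z\}\big\}\,dz$$

shows that $\Phi$ is monotone and submodular.

Split time into stretches of $\lfloor L/(2h)\rfloor$ cells. Their length lies in $[3L/8,L/2]$, so $L$ consecutive rounds meet at most four of them.

Within a stretch, write $\mathcal C_t=O\cup D_t\cup E_t$. The common part $O$ has at least $L/2$ batches, hence at least $K$ rollouts. The older part $D_t$ shrinks and the newer part $E_t$ grows. On a cell $[s,s']$, we have $\mathcal C_t'=O\cup D_{s'}\cup E_s$ and $\mathcal C_t\subseteq O\cup D_s\cup E_{s'}$. Submodularity gives

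$$\Phi(\mathcal C_t)-\Phi(\mathcal C_t')\le\big[\Phi(O\cup D_s)-\Phi(O\cup D_{s'})\big]+\big[\Phi(O\cup E_{s'})-\Phi(O\cup E_s)\big].$$

By monotonicity, each bracket sums to at most $2$ over the cells of a stretch. Each stretch thus contributes at most $4h$. ∎

### A.4 Lemmas on Experiments

**Lemma A.4.** An experiment on an informative sticky piece at least doubles $\det\Lambda$ with conditional probability at least $1/30$.

*Proof.* Condition on the layer's input and past, and number the rounds of the piece $1,\dots,n$. In Steps 1–3, the experiment is not a control.

*Step 1: $G_t$ reaches $\gamma$.* Define

$$H_t=\langle v_t+W,\ x(\operatorname{Top}(v_t+W))-x(A_t^0)\rangle\ge0 .$$

In a perturbed round,

$$G_t-G_{t-1}=H_t+\Delta_{v_t}(A_t).\tag{6}$$

In other rounds $G_t$ is unchanged, so it is nondecreasing.

Take a maximizing matching in (2) whose summands $w_{t,ij}$ are all positive. Any subset of its swaps gives a feasible selection. Hence

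$$H_t\ge\frac1K\sum_{(i,j)}w_{t,ij}\,\mathbb I\big[\langle W,x_i-x_j\rangle\ge\beta\|x_i-x_j\|_*\big].$$

Each indicator has mean $\Pr(\mathcal N(0,1)\ge1)>0.15$. Any weighted average of such indicators lies in $[0,1]$, so it is at least $1/20$ with probability at least $0.1$.

Since the piece is informative, $\sum_{a<t\le n-a}\omega_t\ge22\gamma-2a\ge20\gamma$. Thus $\sum_{a<t\le n-a}H_t\ge\gamma$ with probability at least $0.1$. On this event $G_{n-a}\ge\gamma$: otherwise all these rounds would be perturbed, and (6) would give a contradiction.

*Step 2: few outcomes are possible.* Put $m(k)=\min\{d,K(1+k/h)\}$. We claim that, with probability at least $0.97$,

$$|G_t-G_s|\le C\ell^{3/2}\sqrt{m(t-s)}\,\|u_t-u_s\|_*\qquad\text{for all }s<t.\tag{7}$$

For each of the two vectors $y$ in (S), list the rollouts used by $\operatorname{Top}(y)$ during $(s,t]$ in order of rank. In each round, $\operatorname{Top}(y)$ consists of the first $K$ listed rollouts present in the pool. The two lists and the index of the last perturbed round therefore determine $u_t-u_s$.

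There are at most $2MT$ rollouts overall. Under (S), the vector $u_t-u_s$ thus belongs to a set that does not depend on $W$ and has log-cardinality at most $C\ell^2K(1+(t-s)/h)$.

For fixed $z$, we have $\langle W,z\rangle\sim\mathcal N(0,\beta^2\|z\|_*^2)$. A union bound over these sets and over $(s,t)$, at failure probability $0.01$, gives (7) with the second term of $m$. The first term follows from Cauchy–Schwarz, since $W^\top\Lambda W\le100\beta^2d$ with probability at least $0.99$. Adding the failure probability of (S) proves the claim.

*Step 3: chaining in time.* With probability at least $0.07$, the events of Steps 1 and 2 both occur. We show that they imply

$$\sum_t\|u_t-\bar u\|_*^2\ge4\sigma^2,\tag{8}$$

where $\bar u$ is the average of $u_t$ over the piece.

Suppose (8) fails. Let $k_j=\min(2^ja,n)$ for $0\le j\le j^*$, where $j^*\le P$ is the first index with $k_j=n$. Let $s_j$ minimize $\|u_t-\bar u\|_*$ over the first $k_j$ rounds, and let $t_j$ minimize it over the last $k_j$ rounds. Choose $s_{j^*}=t_{j^*}$.

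Both minima are at most $2\sigma/\sqrt{k_j}$, and $|s_{j+1}-s_j|\le2k_j$. By (7),

$$|G_{s_{j+1}}-G_{s_j}|\le4C\ell^{3/2}\sigma\sqrt{m(2k_j)/k_j},$$

and the same bound holds for the $t_j$.

For every $k\ge b$, we have $\sigma^2m(2k)/k\le48b^2$. This is immediate if $b^3=\sigma^2d$. Otherwise, equality in (1) gives $\sigma^2K=b^2\min(b,L)\le16b^2h$, while $h\le k$ gives $m(2k)/k\le3K/h$.

Summing along both chains yields $G_{t_0}-G_{s_0}\le C'\ell^{5/2}b$, where $C'$ does not depend on $C_2$. But $G_{s_0}=0$ and $G_{t_0}\ge\gamma$. This is a contradiction once $C_2>C'$.

*Step 4: conclusion.* The centered designs $\tilde X_t$ of the perturbed experiment and of the control differ by $u_t-\bar u$. Under (8), the triangle inequality shows that one of them satisfies $\sum_t\|\tilde X_t\|_*^2\ge\sigma^2$. Such a design at least doubles the determinant, because $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$.

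The control design is deterministic under our conditioning. If it has this property, doubling has probability at least $1/2$. If it does not, doubling has probability at least $0.07/2>1/30$. ∎

**Lemma A.5.** Suppose the rounds entering a cascade form $g$ runs in expectation. Then its expected number of experiments and the expected number of pieces of its last layer are both at most $C(g+d\ell^2)$.

*Proof.* We always have $I/d\preceq\Lambda\preceq(1/d+T^3)I$. A layer can therefore double its determinant at most $d\log_2(1+dT^3)$ times. Let $I_p$ count the informative pieces of layer $p$. Lemmas A.2 and A.4 give

$$q_p\,\mathbb EI_p\le D:=1+30d\log_2(1+dT^3).$$

Let $n_p$ count all pieces of layer $p$, and put $n_0=T$ and $e_p=q_p\mathbb En_p$. Then $e_0\le1$, and $E=\sum_{p\ge1}e_p$ is the expected number of experiments. The pieces that are not informative are of two kinds.

- A piece that is not full ends a run of the rounds reaching its layer. Each experiment of an earlier layer, together with its cool-down, removes one time interval and so adds at most one run. In expectation, there are at most $g+E$ such pieces.
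- A full piece that is not informative has $\sum_t\rho_t\ge4\Gamma$, by (3). The total incoming $\rho$ is at most $(\Gamma+1)n_{p-1}$. There are thus at most $n_{p-1}/3$ such pieces.

Since $q_p=2q_{p-1}$, we obtain

$$e_p\le D+q_p(g+E)+\tfrac23e_{p-1}.$$

Summing over $p$ and using $\sum_{p\ge1}q_p\le1/6$ gives $E\le DP+\frac16(g+E)+\frac23(1+E)$. Hence $E\le6DP+g+4$. Finally, $\mathbb En_P=12e_P\le12E$. ∎

### A.5 Proof of Theorem 5.3: Upper Bound

The failure event of Lemma A.1 contributes at most $2$ to the expected regret. Outside it, we bound the regret of each cascade relative to its own pools.

In an experiment, (3) gives $\sum_t\rho_t\le8\sum_t\rho_t'\le8(\Gamma+1)$. By (6), the gaps $\Delta_{v_t}(A_t)$ sum to less than $\gamma$ if the last perturbed round is excluded. That round costs at most $2$. By (5), the experiment costs $O(\Gamma)$ in total. A piece passed on by layer $P$ costs at most $2(\Gamma+1)$, again by (5).

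The main cascade has $g=1$. By Lemma A.5, it has $O(d\ell^2)$ experiments and regret $O(\Gamma d\ell^2)$ in expectation.

Whether a round is diverted depends only on which experiment intervals and cool-down intervals of the main cascade contain it. The diverted rounds therefore form at most two runs per main experiment. By Lemma A.5, the auxiliary cascade also has expected regret $O(\Gamma d\ell^2)$.

By Lemma A.3, the use of core pools adds at most $16h\le16b$ per main experiment. Altogether $\mathbb ER_T\le C\ell^{9/2}db$. The bound $R_T\le2T$ always holds. ∎

### A.6 Lemma on the Hard Instance

Let $\delta=c_0/\ell$ for a small absolute constant $c_0$. Fix a scheduler and parameters satisfying

$$T_0\le T,\qquad0<\epsilon\le\delta^3,\qquad K\le100n\le\min\{M,\max(K,d)\}.$$

**Instance.** Each rollout independently equals the basis vector $\mathbf e_j$ with probability $n/(Md)$ for each $j\le d$, and equals $0$ otherwise. A pool thus has $n$ nonzero rollouts on average.

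Let $Q$ be the standard Gaussian tail function. Let $\tau$ be the smallest number at least $2$ with $nQ(\tau)\le K/100$. Then $\tau\le2\sqrt\ell$ and $nQ(\tau)\ge cK$. Draw

$$\phi_j=\epsilon(Z_j-\tau),\qquad Z\sim\mathcal N(0,I_d).$$

**Exposure.** Over $k$ consecutive rounds, let $N_j$ count the pairs $(t,i)$ with $i\in\mathcal C_t$ and $x_i=\mathbf e_j$. It has mean $kn/d$ and is a sum of independent variables in $[0,w]$, where $w=\min(k,L)$. In particular, $\mathbb Ee^{N_j/w}\le e^{2kn/(dw)}$. It follows that

$$\mathbb EN_j^2\le(kn/d)^2+wkn/d,\qquad \mathbb E\max_jN_j\le w\log d+2kn/d.\tag{9}$$

The sum of $x(A_t)$ over these rounds has $\ell_1$-norm at most $k$ and $\ell_\infty$-norm at most $\max_jN_j/K$. Therefore

$$\mathbb E\Big\|\sum_tx(A_t)\Big\|_2^2\le\frac kK\Big(w\log d+\frac{2kn}d\Big).\tag{10}$$

**Posterior.** In both feedback models, observation $t$ is $\langle\phi,z_t\rangle+\xi_t$, with $z_t$ known before it is made. In Definition 3.1, $z_t=\sum_{s\le t}x(A_s)$. In Theorem 5.4, $z_t=x(A_t)$.

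Let $\mathcal H$ consist of all batches, the scheduler's coins and the observations through round $T_0$. By Bayes' rule, $Z$ given $\mathcal H$ is Gaussian, with some mean $\bar Z$ and covariance

$$\Sigma=(I+F)^{-1},\qquad F=\epsilon^2\sigma^{-2}\sum_{t\le T_0}z_tz_t^\top .$$

Put $\nu=\mathbb E\operatorname{tr}(I-\Sigma)=\mathbb E\|\bar Z\|_2^2$. Note that $I-\Sigma\preceq I$ and $I-\Sigma\preceq F$.

**Lemma A.6.** If

$$\nu\Big(\frac1d+\frac{\min(L,T_0)}{nT_0}\Big)\le202\,\delta,\tag{11}$$

then some $\phi$ satisfying Assumption 5.1 gives $\mathbb ER_T\ge c\,\epsilon T_0/\sqrt\ell$.

*Proof.* *Step 1: much of the pool remains unlearned.* Let

$$U=\{j:\bar Z_j^2+1-\Sigma_{jj}>c_1/\ell\},$$

where $c_1$ is a small absolute constant chosen before $c_0$. Then $\mathbb E|U|\le2\ell\nu/c_1$. Take $N_j$ over the first $T_0$ rounds. Cauchy–Schwarz, (9) and (11) give

$$\mathbb E\sum_{j\in U}N_j\le\Big(\mathbb E|U|\sum_j\mathbb EN_j^2\Big)^{1/2}\le nT_0\sqrt{404c_0/c_1}\le nT_0/2 .\tag{12}$$

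Put $y=\tau+1/\tau$ and $\kappa=Q(y)$. The Gaussian hazard rate at $z\ge0$ is at most $z+1$. Hence $Q(z+\eta)\ge e^{-\eta(z+\eta+1)}Q(z)$ for $z,\eta\ge0$. This gives $\kappa\ge e^{-2}Q(\tau)$, and so $n\kappa\ge cK$.

For $j\notin U$, we have $(y-\bar Z_j)/\sqrt{\Sigma_{jj}}\le y+C\sqrt{c_1/\ell}$ and $\bar Z_j\le1\le\tau-1/\tau$. For small $c_1$, it follows that

$$\Pr(Z_j>y\mid\mathcal H)\ge\kappa/2,\qquad \Pr(Z_j<\tau-1/\tau\mid\mathcal H)\ge1/2 .\tag{13}$$

*Step 2: unlearned rollouts cause regret.* For $t\le T_0$ and $i\in\mathcal C_t$ with $x_i=\mathbf e_j$, set

$$\lambda_{t,i}=\mathbb I[i\notin A_t,\ Z_j>y]+\kappa\,\mathbb I[i\in A_t,\ Z_j<\tau-1/\tau].$$

The selections are $\mathcal H$-measurable, so (12) and (13) give $\mathbb E\sum_{t,i}\lambda_{t,i}\ge\kappa nT_0/4$.

Call round $t$ *regular* if its pool has at most $K$ positive utilities and at most $M-K$ negative ones. In such a round, an optimal selection contains every positive rollout and no negative one. Therefore

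$$\Delta_\phi(A_t)\ge\frac{\epsilon}{K\tau}\sum_i\lambda_{t,i}.$$

Condition on $x_i=\mathbf e_j$ and on $Z_j$. The expected number of other positive rollouts in the pool is at most $n/d+nQ(\tau)\le K/50$. The expected number of other nonzero rollouts is at most $n\le(M-K)/50$. By Markov's inequality, the round is irregular with conditional probability at most $0.04$.

Since $\lambda_{t,i}\le\mathbb I[Z_j>y]+\kappa$, irregular rounds contribute at most $0.08\kappa nT_0$ to $\mathbb E\sum_{t,i}\lambda_{t,i}$. The prior-averaged regret through round $T_0$ is thus at least

$$\frac{0.17\,\epsilon\kappa nT_0}{K\tau}\ge\frac{c\,\epsilon T_0}{\sqrt\ell},$$

where $c$ does not depend on $c_0$.

*Step 3: truncating the prior.* Assumption 5.1 holds whenever $\|\phi\|_\infty\le1$. If $|\phi_j|>1$, then $|Z_j|\ge1/(2\epsilon)$ and $|\phi_j|\le2\epsilon|Z_j|$. The remaining values of $\phi$ therefore contribute at most

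$$2T_0\sum_j\mathbb E\big[|\phi_j|\,\mathbb I[|\phi_j|>1]\big]\le4T_0\,d\,\epsilon\,e^{-1/(8\epsilon^2)}.$$

For small $c_0$, this is less than half the bound of Step 2. Since $R_T\ge R_{T_0}$, the lemma follows. ∎

### A.7 Proof of Theorem 5.3: Lower Bound

Choose

$$\epsilon=\delta^3,\quad r=\lceil b/\delta\rceil,\quad T_0=\min\{T,\ r\lceil\delta d\rceil\},\quad 100n=\max\Big\{K,\ \min\Big(d,\frac L{\delta r}\Big)\Big\}.$$

These choices are admissible because $\delta r\ge b\ge1$.

Let $t^-$ be the largest multiple of $r$ strictly below $t$, and put $z_0=0$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $z_{t^-}$ for $t\le T_0$. Its rank is at most $\lceil T_0/r\rceil-1\le\min(T_0/r,\delta d)$. Bounding $I-\Sigma$ by $I$ on this span and by $F$ on its complement gives

$$\operatorname{tr}(I-\Sigma)\le\operatorname{rank}\Pi+\epsilon^2\sigma^{-2}\sum_{t\le T_0}\|z_t-z_{t^-}\|_2^2 .\tag{14}$$

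Put $w=\min(r,L)$. Then $2rn/d\le rK/d+w/\delta$ and $\log d\le1/\delta$. Moreover, $r\le2b/\delta$ and $w\le2\min(b,L)/\delta$. By (10) and then (1),

$$\mathbb E\|z_t-z_{t^-}\|_2^2\le\frac{r^2}d+\frac{2rw}{\delta K}\le\frac{24\sigma^2}{r\delta^4}.$$

The last term of (14) thus has mean at most $24\delta^2T_0/r\le\delta T_0/r$. Since $T_0/r\le d$, we conclude that $\nu\le2\min(T_0/r,\delta d)$.

The left side of (11) is therefore at most

$$2\delta+\frac2n\min(L/r,\delta d)\le202\,\delta .$$

Lemma A.6 applies. Since $T_0\ge\min\{T,db\}$, it gives $\mathfrak R\ge c\,\ell^{-7/2}\min\{T,db\}$. ∎

### A.8 Proof of Theorem 5.4

Choose

$$T_0=T,\qquad100n=\max\{K,\min(d,L)\},\qquad\epsilon=\delta^3\min\Big\{1,\ \sigma\sqrt{d\min(K,d)/T}\Big\}.$$

Inequality (10) with $k=1$ gives $\mathbb E\|z_t\|_2^2\le3\ell/\min(K,d)$. Hence

$$\nu\le\mathbb E\operatorname{tr}F\le3\ell\delta^6d\le\delta d .$$

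Because $T\ge d$, we also have $\min(L,T)/(nT)\le100/d$. Thus (11) holds, and Lemma A.6 gives the stated bound. ∎
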